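\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Gaussian comparison inequality for arbitrary means and convex regions, and the effect of inconsistent covariate adjustment in group sequential trials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group sequential boundaries are computed for a trial that repeats one analysis at every stage. Changing the covariate adjustment between stages alters both the means and the correlations of the test statistics. We prove an inequality that compares any two nondegenerate Gaussian laws on any product of convex sets. The means are arbitrary and the sets need not be symmetric. The bound involves only determinants and Mahalanobis distances. It yields a complete criterion for ordering power functions: one Gaussian statistic rejects at least as often as another, at every effect size and for every product of symmetric convex acceptance sets, if and only if it has at least as much entropy and Fisher information whenever the same independent Gaussian noise is added, stage by stage, to both. We then study trials with i.i.d.\ participants whose standardized statistics ignore the order of enrollment and are jointly asymptotically normal. In such trials, classical symmetric two-sided boundaries are never asymptotically conservative. Moreover, the classical power calculation is a lower bound whenever each stage on its own is at least as powerful as planned. The result on type I error extends to asymmetric boundaries under a concavity condition on their midline, which cannot be dropped.
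\end{abstract}

\section{Introduction}

Many randomized trials are monitored at interim analyses, and many adjust their treatment effect estimates for baseline covariates. The critical values and the power of a monitored trial are usually computed from a single Gaussian model, in which the score statistic is a Brownian motion with drift \citep{pocock,obf,kim}. We call this model canonical. It describes a trial that applies the same analysis to a growing sample.

\paragraph{Inconsistent analyses} \citet{bannick} drew attention to trials that do not do this. In their hybrid design, interim tests use analysis of variance (ANOVA) and the last test uses analysis of covariance (ANCOVA). They derived the joint limit of the statistics, found inflated type I error in simulations, and proposed wider boundaries. They also noted that any sequence of adjusted and unadjusted analyses could occur, and that boundaries may be asymmetric. \citet{vanlancker} take another route and transform the estimators so that the canonical model holds again. Both approaches work with the covariance matrix of the trial at hand. They leave open what can be said before the analyses are known. Must changing the analysis raise the type I error? If each test is replaced by a more efficient one, can the trial lose power?

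These questions ask for a comparison of two Gaussian laws that differ in both mean and covariance. For one-sided boundaries the inequality of \citet{slepian} is enough. For two-sided boundaries the main tools concern centered laws and symmetric sets. They include the inequality of \citet{sidak} and the Gaussian correlation inequality of \citet{royen14}. \citet[Theorem 4]{royen15} proved a centered two-sided analogue of Slepian's inequality when the less correlated matrix has positive entries and an M-matrix inverse. This covers the hybrid design under the null hypothesis with symmetric boundaries, but not general sequences of analyses, and not power.

Several results relax symmetry or centering. \citet{anderson} and \citet{pinelis} treat shifts of one Gaussian law against a symmetric set. \citet{nt25} extended the correlation inequality to convex sets with Gaussian barycenter zero, and \citet{mnt} developed this line further; a tilted version appears in arXiv:2612.29273. \citet{fogarty} compares centered laws with ordered covariance matrices above the median. To our knowledge, no necessary and sufficient condition has been given for ordering the power functions of two-sided tests based on several correlated statistics.

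We give such a condition. It follows from an inequality for arbitrary means and arbitrary products of convex sets (Theorem \ref{thm:main}). The inequality says that a comparison which holds on the exponential scale in very large samples, for a region and for the regions obtained by eroding it, holds at every sample size up to an explicit ratio of determinants. For symmetric regions this gives the criterion for power functions (Theorem \ref{thm:power}). For orthants it shows that Slepian's inequality holds up to a constant exactly when the difference of the covariance matrices is copositive (Corollary \ref{cor:copositive}). We then answer both questions above for i.i.d.\ data and for all analyses that ignore the order of enrollment and have a joint normal limit (Theorems \ref{thm:trial} and \ref{thm:converse}).

The proofs pass from two independent copies of a Gaussian vector to their sum and difference. This device is old; see, for example, \citet{ssz}. Its use at a minimizer follows \citet{nt24} and \citet{milman}, and principal minors already drive the proof of \citet{royen14}. Those ideas handle centered laws and symmetric sets, a case that we need as a lemma. Away from that case, the device replaces the problem by a different one, with twice the sample size. The new step is to repeat it indefinitely and to close the argument with a large deviation bound that is uniform over convex sets.

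\section{Preliminaries}

This section fixes the trial setting. The inequalities of Section \ref{sec:compare} use only the notation in the next paragraph. They are applied to trials in Section \ref{sec:results}. All proofs are in the appendices.

\paragraph{Notation} Inequalities and absolute values of vectors are coordinatewise. For a set of indices $S$, we write $\mu_S$ and $\Sigma_S$ for the subvector and the principal submatrix. The determinant of an empty matrix is $1$, and an empty quadratic form is $0$. The entrywise product of matrices is $\circ$, and $\Rightarrow$ denotes weak convergence. For $D=\mathrm{diag}(d_k)$ we use the expansion
\begin{equation}\label{eq:expand}
\det(\Sigma+D)=\sum_S \det\Sigma_S\prod_{k\notin S}d_k .
\end{equation}

\subsection{Review of group sequential designs}

\begin{assumption}[Sampling]\label{a:sampling}
The number of stages $K$ is fixed. The cumulative sample sizes $n_1<\dots<n_K=n$ are deterministic, and $n_k/n\to t_k$ with $0<t_1<\dots<t_K=1$. For each $n$, the records $O_1,\dots,O_n$ are i.i.d. Their law may depend on $n$.
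\end{assumption}

\begin{assumption}[Order-Invariant Analyses]\label{a:invariant}
The stage $k$ statistic $Z_{n,k}$ is a measurable function of $O_1,\dots,O_{n_k}$ that is unchanged when these records are permuted. Further, $Z_n=(Z_{n,1},\dots,Z_{n,K})\Rightarrow N(\nu,\Gamma)$, where $\Gamma$ has unit diagonal.
\end{assumption}

The functions used at different stages may be unrelated. They may involve different covariates, working models or endpoints, and they need not be asymptotically linear.

\begin{definition}[Boundaries and Canonical Law]
Given finite boundaries $l_k<u_k$, the stopping stage of $z\in\R^K$ is $\tau(z)=\min\{k: z_k\notin(l_k,u_k)\}$, with $\tau(z)=\infty$ if there is no crossing. The \emph{midline} is $b=(l+u)/2$. The boundaries are \emph{symmetric} if $b=0$. The \emph{canonical law} with mean $\mu$ is $N(\mu,T)$, where
\[
T_{jk}=\sqrt{\min(t_j,t_k)/\max(t_j,t_k)} .
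\]
\end{definition}

A two-sided test rejects when $\tau\le K$. Classical boundaries of level $\alpha$ give this event probability $\alpha$ under $N(0,T)$. Classical power calculations take $\mu_k$ proportional to $\sqrt{t_k}$.

\subsection{Review of covariate adjustment}

Our leading example is the setting of \citet{bannick}, with a local treatment effect and a separate set of covariates at each stage.

\begin{assumption}[Linear Adjustment]\label{a:ancova}
The vector $(Y^0,A,X)$ has a fixed law with finite second moments. The treatment $A$ is uniform on $\{-1,1\}$ and independent of the covariates $X$. Also, $\E[AY^0]=0$ and the covariance matrix of $(Y^0,X)$ is nonsingular. A record is $(Y,A,X)$ with $Y=Y^0+\theta A/\sqrt n$. At stage $k$ we regress $Y$ on $(1,A,X^{(k)})$ by least squares, where $X^{(k)}$ is a prespecified, possibly empty, subvector of $X$. We set $Z_{n,k}=\sqrt{n_k}\,\hat\Delta_k/\hat\sigma_k$, where $\hat\Delta_k$ is the coefficient of $A$ and $\hat\sigma_k^2$ is the mean squared residual.
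\end{assumption}

Let $\epsilon_k$ be the residual from the population regression of $Y^0$ on $(1,X^{(k)})$, and let $\sigma_k^2=\Var(\epsilon_k)$. The next lemma is a routine variant of Corollary 1 of \citet{bannick}.

\begin{lemma}[Limit under Linear Adjustment]\label{lem:ancova}
Under Assumptions \ref{a:sampling} and \ref{a:ancova}, Assumption \ref{a:invariant} holds with $\nu_k=\theta\sqrt{t_k}/\sigma_k$ and $\Gamma_{jk}=T_{jk}\Corr(\epsilon_j,\epsilon_k)$.
\end{lemma}

Thus a change of covariates moves the mean and the correlation matrix at the same time.

\section{Proposed Comparison Inequalities}\label{sec:compare}

We present the comparison in three parts. Section \ref{sec:general} gives the general inequality. Section \ref{sec:two} specializes it to two-sided tests, and Section \ref{sec:one} to one-sided tests.

Here each stage may have several statistics, so we write $\R^N=\R^{N_1}\times\dots\times\R^{N_K}$. The \emph{scalar case} is $N_1=\dots=N_K=1$. A \emph{region} is a product $C=C_1\times\dots\times C_K$ of nonempty open convex sets $C_k\subseteq\R^{N_k}$. It is \emph{symmetric} if $C=-C$. When $K=1$, every nonempty open convex set is a region.

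Throughout this section, $\mu,\nu\in\R^N$ are arbitrary and $\Sigma,\Gamma$ are arbitrary positive definite matrices. Let $\cD$ be the set of positive definite block-diagonal matrices with blocks of sizes $N_1,\dots,N_K$, and put
\begin{equation}\label{eq:m}
m=\inf_{D\in\cD}\left\{\frac{\det(\Gamma+D)}{\det(\Sigma+D)}\right\}^{1/2}.
\end{equation}
Taking $D$ large shows that $m\le1$. Also $m>0$, because $\Gamma-\lambda\Sigma$ is positive semidefinite for some $\lambda\in(0,1]$. In the scalar case, \eqref{eq:expand} gives
\begin{equation}\label{eq:mscalar}
m=\min_S\,(\det\Gamma_S/\det\Sigma_S)^{1/2}.
\end{equation}

\subsection{Arbitrary means and convex regions}\label{sec:general}

For a real ``sample size'' $s>0$, let $P_s=N(\mu,\Sigma/s)$ and $Q_s=N(\nu,\Gamma/s)$. The squared Mahalanobis distances from the two means to a set $L$ are
\[
I_P(L)=\inf_{x\in L}(x-\mu)^\top\Sigma^{-1}(x-\mu),\qquad
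I_Q(L)=\inf_{x\in L}(x-\nu)^\top\Gamma^{-1}(x-\nu).
\]

\begin{definition}[Erosions]
For a region $C$ and $v\in\R^N$, let $C\ominus v=\{x: x+v\in C,\ x-v\in C\}$. Let $\cE(C)$ be the family of nonempty sets obtained from $C$ by finitely many such operations. Its members are regions, and $C$ is one of them. Define
\[
\delta(C)=\sup_{L\in\cE(C)}\{I_P(L)-I_Q(L)\}\in(-\infty,\infty].
\]
\end{definition}

In the scalar case, the erosions of a bounded rectangle are the smaller rectangles with the same center. The erosions of an orthant are its translates contained in it.

\begin{theorem}[Comparison on Convex Regions]\label{thm:main}
Let $C$ be a region.
\begin{enumerate}
\item[(i)] For every $s>0$ and every $L\in\cE(C)$, and in particular for $L=C$,
\[
P_s(L)\ \ge\ m\,e^{-s\delta(C)/2}\,Q_s(L).
\]
\item[(ii)] The exponent is optimal. If $\kappa>0$ and $d\in\R$ satisfy $P_s(L)\ge\kappa e^{-sd/2}Q_s(L)$ for all $s>0$ and all $L\in\cE(C)$, then $d\ge\delta(C)$.
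\item[(iii)] In the scalar case, suppose that $m=1$, that $\delta(C)\le0$, and that no $C_k$ equals $\R$. If $\det\Sigma_S\ne\det\Gamma_S$ for some $S$, then $P_s(C)>Q_s(C)$ for all $s>0$.
\end{enumerate}
\end{theorem}

Exchanging the two laws gives an upper bound of the same form. Parts (i) and (ii) also give a dichotomy. The infimum of $P_s(L)/Q_s(L)$ over all sample sizes and all erosions is either $0$ or at least $m$, and distances alone decide which case occurs.

When $\Sigma=\Gamma$ we have $m=1$, and the theorem is a form of Anderson's inequality without symmetry. If $\mu$ is at least as close as $\nu$ to every erosion of an open convex set, then the law centered at $\mu$ gives the set at least as much probability.

\subsection{Power functions of two-sided tests}\label{sec:two}

For an effect size $\theta\in\R$, let $P^\theta=N(\theta\mu,\Sigma)$ and $Q^\theta=N(\theta\nu,\Gamma)$. A test that accepts on $C$ has power function $1-P^\theta(C)$ in the first model and $1-Q^\theta(C)$ in the second. Put
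\[
\delta^*=\sup_{D\in\cD}\left\{\mu^\top(\Sigma+D)^{-1}\mu-\nu^\top(\Gamma+D)^{-1}\nu\right\}\in[0,\infty).
\]

\begin{theorem}[Ordering of Power Functions]\label{thm:power}
For every symmetric region $C$ and every $\theta\in\R$,
\begin{equation}\label{eq:power}
P^\theta(C)\ \ge\ m\,e^{-\theta^2\delta^*/2}\,Q^\theta(C).
\end{equation}
Both constants are optimal: if \eqref{eq:power} holds for all such $C$ and $\theta$ with $\kappa>0$ and $d$ in place of $m$ and $\delta^*$, then $\kappa\le m$ and $d\ge\delta^*$. In particular, the following are equivalent.
\begin{enumerate}
\item[(a)] $P^\theta(C)\ge Q^\theta(C)$ for every $\theta$ and every symmetric region $C$.
\item[(b)] For every $D\in\cD$,
\[
\det(\Sigma+D)\le\det(\Gamma+D)\quad\text{and}\quad
\mu^\top(\Sigma+D)^{-1}\mu\le\nu^\top(\Gamma+D)^{-1}\nu .
\]
\end{enumerate}
\end{theorem}

To read condition (b), add Gaussian noise with covariance $D$ to the statistics of both models. The noise is independent across stages. The first inequality says that the second model then has at least as much entropy. The second says that it has at least as much Fisher information about $\theta$.

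Several classical results are special cases. With $\Sigma=\Gamma$ and $\mu=\lambda\nu$, $|\lambda|\le1$, we obtain the Gaussian case of Anderson's inequality. With $\Sigma=\Gamma$ and $\nu=0$, we obtain the familiar lower bound $e^{-\mu^\top\Sigma^{-1}\mu/2}$ for the effect of a shift. With $\mu=\nu=0$ and $\Gamma$ the block-diagonal part of $\Sigma$, Fischer's determinant inequality gives the Gaussian correlation inequality.

For a common covariance matrix, the comparison is exact at each fixed pair of means.

\begin{corollary}[Comparison of Two Alternatives]\label{cor:means}
Let $U\sim N(0,\Sigma)$. Then
\[
\inf_{c\in(0,\infty)^N}\frac{\Prob(|U+\mu|<c)}{\Prob(|U+\nu|<c)}
=\min_S\ \exp\left\{\tfrac12\left(\nu_S^\top\Sigma_S^{-1}\nu_S-\mu_S^\top\Sigma_S^{-1}\mu_S\right)\right\}.
\]
Hence every test with a symmetric rectangular acceptance region is at least as powerful at $\nu$ as at $\mu$ if and only if $\nu_S^\top\Sigma_S^{-1}\nu_S\ge\mu_S^\top\Sigma_S^{-1}\mu_S$ for every $S$.
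\end{corollary}

\subsection{One-sided tests}\label{sec:one}

Slepian's inequality requires $\Sigma-\Gamma$ to have zero diagonal and nonnegative entries. Theorem \ref{thm:main} identifies the exact condition when a constant factor is allowed. A symmetric matrix $M$ is \emph{copositive} if $w^\top Mw\ge0$ for all $w\ge0$.

\begin{corollary}[Copositive Comparison]\label{cor:copositive}
Let $U\sim N(0,\Sigma)$ and $V\sim N(0,\Gamma)$. There is a $\kappa>0$ such that $\Prob(U<u)\ge\kappa\,\Prob(V<u)$ for all $u\in\R^N$ if and only if $\Sigma-\Gamma$ is copositive. In that case one may take $\kappa$ to be the constant \eqref{eq:mscalar}.
\end{corollary}

\section{Results for Group Sequential Trials}\label{sec:results}

\subsection{Joint distribution of arbitrary analyses}

The product structure in Lemma \ref{lem:ancova} is not special to least squares. It is forced by the sampling scheme.

\begin{lemma}[Correlation Structure]\label{lem:schur}
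Under Assumptions \ref{a:sampling} and \ref{a:invariant}, $\Gamma=T\circ R$ for a positive semidefinite matrix $R$ with unit diagonal.
\end{lemma}

In particular, $|\Gamma_{jk}|\le T_{jk}$. This pairwise bound is known from the work of \citet{efron} and \citet{dembo}. We use the same decomposition to obtain the statement for the whole matrix.

\subsection{Type I error and power under inconsistent analyses}

\begin{definition}[Concave Profile]
For $a\in\R^K$, set $t_0=a_0=0$ and
\[
\beta_k=\frac{\sqrt{t_k}\,a_k-\sqrt{t_{k-1}}\,a_{k-1}}{t_k-t_{k-1}} .
\]
We call $a$ a \emph{concave profile} if $\beta_1\ge\dots\ge\beta_K\ge0$.
\end{definition}

On the score scale, such a vector traces a concave nondecreasing curve from the origin. Examples are $a_k=\lambda t_k^{\gamma-1/2}$ with $\lambda\ge0$ and $0\le\gamma\le1$. They include the null hypothesis ($\lambda=0$) and a constant treatment effect ($\gamma=1$).

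\begin{theorem}[The Canonical Trial Stops Last]\label{thm:trial}
Let Assumptions \ref{a:sampling} and \ref{a:invariant} hold. Fix boundaries with midline $b$, and let $Z^\circ\sim N(\mu,T)$. Suppose that $\mu-b$ or $b-\mu$ is a concave profile, and that
\begin{equation}\label{eq:stagewise}
|\nu_k-b_k|\ge|\mu_k-b_k|,\qquad k=1,\dots,K.
\end{equation}
Then for every $k\le K$,
\[
\lim_{n\to\infty}\Prob\{\tau(Z_n)\le k\}\ \ge\ \Prob\{\tau(Z^\circ)\le k\}.
\]
The inequality is strict if $|\Gamma_{ij}|\ne T_{ij}$ for some $i,j\le k$.
\end{theorem}

Condition \eqref{eq:stagewise} says that each statistic, taken alone, is at least as likely to fall outside its boundaries as its canonical counterpart. It is necessary for the conclusion to hold at all widths, as one sees by widening the boundaries at the other stages. The theorem shows that it is also sufficient, whatever the correlations between the analyses.

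\begin{corollary}[Type I Error and Power]\label{cor:trial}
Let Assumptions \ref{a:sampling} and \ref{a:invariant} hold.
\begin{enumerate}
\item[(i)] Suppose that $\nu=0$, and take classical boundaries of level $\alpha$ for which $b$ or $-b$ is a concave profile. The limiting type I error is at least $\alpha$. It exceeds $\alpha$ unless $|\Gamma_{jk}|=T_{jk}$ for all $j,k$.
\item[(ii)] Suppose that the boundaries are symmetric and that $|\nu_k|\ge\lambda\sqrt{t_k}$ for all $k$, where $\lambda\ge0$. The limiting power is at least the canonical power for $\mu_k=\lambda\sqrt{t_k}$. The limiting expected fraction of participants enrolled is at most its canonical value.
\item[(iii)] Under Assumption \ref{a:ancova}, part (ii) applies with $\lambda=|\theta|/\bar\sigma$ for any $\bar\sigma\ge\max_k\sigma_k$, including the ANOVA value $\bar\sigma^2=\Var(Y^0)$. When $\theta=0$, the inflation in part (i) is strict unless $\epsilon_1=\dots=\epsilon_K$ almost surely.
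\end{enumerate}
\end{corollary}

Part (i) covers all symmetric boundaries. It also covers $l_k=-c_Lt_k^{\gamma-1/2}$ and $u_k=c_Ut_k^{\gamma-1/2}$ with unequal positive constants and $0\le\gamma\le1$. These include asymmetric versions of the O'Brien--Fleming ($\gamma=0$) and Pocock ($\gamma=1/2$) shapes. The bound in part (ii) is attained by a consistent analysis. The classical calculation therefore gives the exact minimum power over all sequences of analyses in that part.

The concavity condition is not an artifact of the proof.

\begin{theorem}[Necessity of Concavity]\label{thm:converse}
Suppose that neither $a$ nor $-a$ is a concave profile. Then there is a trial satisfying Assumptions \ref{a:sampling} and \ref{a:ancova}, with one covariate and $\theta=0$, and there are boundaries whose midline is a positive multiple of $a$, such that
\[
\lim_{n\to\infty}\Prob\{\tau(Z_n)\le K\}<\Prob\{\tau(Z^\circ)\le K\},\qquad Z^\circ\sim N(0,T).
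\]
\end{theorem}

Theorems \ref{thm:trial} and \ref{thm:converse} thus characterize the shapes of midline for which inflation is guaranteed at every scale and width. The boundaries constructed for Theorem \ref{thm:converse} are narrow. We do not claim that the reversal occurs at conventional levels.

\section{Conclusions}

Two nondegenerate Gaussian laws can be compared on a product of convex sets through determinants and Mahalanobis distances, with no symmetry or centering. For symmetric acceptance regions, the resulting condition is necessary and sufficient for one power function to lie above another for every choice of region.

Under our assumptions, this has two consequences for a trial with symmetric boundaries. First, the inflation that \citet{bannick} observed occurs for every change of linear adjustment that alters the population residual. Unmodified boundaries are then always anti-conservative in large samples. Second, once the boundaries have been fixed, including any widening needed to restore the level, the sample size can be chosen with the canonical model and the least efficient analysis under consideration. No sequence of more efficient analyses can then lower the asymptotic power or stochastically delay stopping.

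The results have limits. They compare trials with the same boundaries, not with the same type I error, so they do not recommend an inconsistent analysis over a consistent one. Power counts crossings in either direction. Inner futility wedges make the continuation set nonconvex and are not covered. Neither is covariate-adaptive randomization, nor any data-driven choice of analysis that destroys joint normality. Finally, the two constants in \eqref{eq:power} are optimal over all effect sizes, but when $\Sigma\ne\Gamma$ the bound need not be sharp at a given effect size.

\appendix

\section{Preparatory Material: Centered Laws and Symmetric Regions}

We first prove the centered, symmetric inequality that is used at each step of the main argument. In this appendix, $U\sim N(0,\Sigma)$ and $V\sim N(0,\Gamma)$ are nondegenerate. For $c\in\R^N$, write $F_U(c)=\Prob(|U|<c)$. This function is continuous, and it vanishes unless all $c_i>0$.

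\begin{lemma}[Centered Rectangles]\label{lem:box}
Let $m$ be given by \eqref{eq:mscalar}. Then $F_U\ge mF_V$. If equality holds at some $c\in(0,\infty)^N$, then $\det\Sigma_S=\det\Gamma_S$ for every $S$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Suppose that $a>0$, that $F_U\ge aF_V$ everywhere, and that equality holds at some $c\in(0,\infty)^N$. We show that $a=1$ and $F_U=F_V$.

Let $U',V'$ be copies of $U,V$, with all four vectors independent. The vectors $(U+U')/\sqrt2$ and $(U-U')/\sqrt2$ are independent copies of $U$, and $\max(|x+y|,|x-y|)=|x|+|y|$ for real $x,y$. Conditioning on one vector at a time gives
\begin{align*}
F_U(c)^2=\Prob(|U|+|U'|<\sqrt2c)
&\ge a\,\Prob(|V|+|U'|<\sqrt2c)\\
&\ge a^2\,\Prob(|V|+|V'|<\sqrt2c)=a^2F_V(c)^2 .
\end{align*}
The two ends are equal, so $\E[(F_U-aF_V)(\sqrt2c-|U'|)]=0$. The integrand is continuous and nonnegative, and $|U'|$ has support $[0,\infty)^N$. Hence $F_U(c')=aF_V(c')$ for all $c'\le\sqrt2c$. Repeating the argument from $\sqrt2c,2c,\dots$ gives equality everywhere. Letting all coordinates tend to infinity gives $a=1$.

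\emph{Step 2.} For $c\in[0,\infty]^N$, let $S=\{i:c_i=0\}$ and $J=\{i:0<c_i<\infty\}$, and define
\[
H(c)=\left(\frac{\det\Gamma_S}{\det\Sigma_S}\right)^{1/2}
\frac{\Prob(|U_J|<c_J\mid U_S=0)}{\Prob(|V_J|<c_J\mid V_S=0)}>0 .
\]
If $c'\in(0,\infty)^N$ tends to $c$, then $F_U(c')/F_V(c')\to H(c)$. Indeed, let $f_S$ be the density of $U_S$. Then $F_U(c')/\prod_{i\in S}2c_i'$ is the average of
\[
f_S(x)\,\Prob(|U_{S^c}|<c'_{S^c}\mid U_S=x)
\]
over $|x|<c'_S$. This average tends to $f_S(0)\Prob(|U_J|<c_J\mid U_S=0)$, and the same holds for $V$.

Let $a$ be the infimum of $F_U/F_V$ over $(0,\infty)^N$. Then $H\ge a$ on $[0,\infty]^N$. By compactness a minimizing sequence has a limit point $c$, and $H(c)=a$. Let $S,J$ be the index sets of this point and put $a'=a(\det\Sigma_S/\det\Gamma_S)^{1/2}$. If $J$ is empty, then $a'=1$. Otherwise, the laws of $U_J$ given $U_S=0$ and of $V_J$ given $V_S=0$ are centered and nondegenerate. They satisfy the hypothesis of Step 1 with constant $a'$, so again $a'=1$. Thus $a=(\det\Gamma_S/\det\Sigma_S)^{1/2}\ge m$.

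Finally, if $F_U(c)=mF_V(c)$ at a point of $(0,\infty)^N$, Step 1 gives $H\equiv1$. Evaluating $H$ on $\{0,\infty\}^N$ shows that all principal minors agree.
\end{proof}

\begin{lemma}[Centered Symmetric Regions]\label{lem:sym}
Let $m$ be given by \eqref{eq:m}. Then $\Prob(U\in C)\ge m\,\Prob(V\in C)$ for every symmetric region $C$.
\end{lemma}

\begin{proof}
The boundary of $C$ is a null set. Its closure is an intersection of countably many slabs $\{x:|a^\top x|\le1\}$, with each $a$ supported on one block. It therefore suffices to treat $\{x:|Mx|\le1\}$, where $M$ has finitely many rows, each supported on one block.

Add independent $N(0,\eta I)$ noise to $MU$ and $MV$, and apply Lemma \ref{lem:box}. By \eqref{eq:m} and \eqref{eq:mscalar}, the square of the resulting constant is an infimum of ratios
\[
\frac{\det(M\Gamma M^\top+E)}{\det(M\Sigma M^\top+E)}=\frac{\det(I+\Lambda\Gamma)}{\det(I+\Lambda\Sigma)},\qquad \Lambda=M^\top E^{-1}M,
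\]
with $E$ diagonal and positive definite. The matrix $\Lambda$ is block diagonal and positive semidefinite. If it is invertible, the ratio is at least $m^2$, by \eqref{eq:m} with $D=\Lambda^{-1}$. By continuity the same holds if it is singular. Now let $\eta\to0$. The probabilities converge, because no coordinate of $MU$ or $MV$ has an atom at $\pm1$.
\end{proof}

\section{The Comparison Inequalities}

Write $q_P(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$ and $q_Q(x)=(x-\nu)^\top\Gamma^{-1}(x-\nu)$.

\subsection{Arbitrary Convex Regions}

Choose constants $B_1\ge1$ and $B_0\ge0$ such that $q_P\le B_1q_Q+B_0$ on $\R^N$. A convex set $L$ with $I_Q(L)>0$ lies in a half-space at squared Mahalanobis distance $I_Q(L)$ from $\nu$. Hence, for every nonempty convex $L$,
\begin{equation}\label{eq:chernoff}
Q_s(L)\le e^{-sI_Q(L)/2}.
\end{equation}

The next lemma is crude, but its constants do not depend on $L$. This matters because erosions can be arbitrarily thin or far from the means.

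\begin{lemma}[Uniform Large Deviation Bound]\label{lem:ld}
Let $0<\eta<1/B_1$, $p=1+\eta B_1$ and $\kappa=\eta^N(\det\Gamma/\det\Sigma)^{1/2}$. For every nonempty open convex $L$ and every $s>0$,
\[
P_s(L)\ \ge\ \kappa\,e^{-s\{I_P(L)-I_Q(L)+\eta B_0\}/2}\,Q_s(L)^p .
\]
\end{lemma}

\begin{proof}
Let $x^*$ minimize $q_P$ over the closure of $L$. For $y\in L$, the point $x=(1-\eta)x^*+\eta y$ belongs to $L$. By convexity of $q_P$, and since $q_Q(y)\ge I_Q(L)$,
\begin{align*}
q_P(x)&\le I_P(L)+\eta B_1q_Q(y)+\eta B_0\\
&\le q_Q(y)+I_P(L)-(1-\eta B_1)I_Q(L)+\eta B_0 .
\end{align*}
The map $y\mapsto x$ has Jacobian $\eta^N$. Integrating the density of $P_s$ over its image gives
\[
P_s(L)\ge\kappa\,e^{-s\{I_P(L)-I_Q(L)+\eta B_0\}/2}\,e^{-s\eta B_1I_Q(L)/2}\,Q_s(L).
\]
By \eqref{eq:chernoff}, $e^{-s\eta B_1I_Q(L)/2}\ge Q_s(L)^{\eta B_1}$.
\end{proof}

\begin{lemma}[Doubling the Sample Size]\label{lem:double}
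Fix a region $C$ and $p\ge1$, and let $r(s)=\inf_{L\in\cE(C)}P_s(L)/Q_s(L)^p$. Then $r(s)^2\ge m\,r(2s)$.
\end{lemma}

\begin{proof}
Take independent vectors $G\sim P_{2s}$, $U\sim N(0,\Sigma/(2s))$ and $V\sim N(0,\Gamma/(2s))$. Then $G+U$ and $G-U$ are independent with law $P_s$. For $L\in\cE(C)$ this gives the first of the following identities, and the second is proved in the same way:
\begin{equation}\label{eq:square}
P_s(L)^2=\Prob(G+U\in L,\ G-U\in L),\qquad Q_s(L)^2=\E[Q_{2s}(L\ominus V)].
\end{equation}
Given $G=x$, the event in the first identity says that $U\in(L-x)\cap(x-L)$. This set is empty or a symmetric region, whether or not $L$ is symmetric. Lemma \ref{lem:sym}, whose constant is unchanged by a common rescaling, lets us replace $U$ by $V$:
\begin{equation}\label{eq:swap}
P_s(L)^2\ \ge\ m\,\Prob(G+V\in L,\ G-V\in L)=m\,\E[P_{2s}(L\ominus V)].
\end{equation}
Each $L\ominus v$ is empty or belongs to $\cE(C)$. By the definition of $r(2s)$, Jensen's inequality and \eqref{eq:square},
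\[
\E[P_{2s}(L\ominus V)]\ \ge\ r(2s)\,\E[Q_{2s}(L\ominus V)^p]\ \ge\ r(2s)\,Q_s(L)^{2p}.
\]
Combine this with \eqref{eq:swap} and take the infimum over $L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) We may assume that $\delta=\delta(C)$ is finite. Take $\eta$, $p$ and $\kappa$ as in Lemma \ref{lem:ld}, and define $r$ with this $p$. That lemma gives $r(s)\ge\kappa e^{-s(\delta+\eta B_0)/2}$ for all $s$. Lemma \ref{lem:double} says that $r(s)/m\ge\{r(2s)/m\}^{1/2}$. Applying it $j$ times,
\[
\frac{r(s)}{m}\ \ge\ \left\{\frac{r(2^js)}{m}\right\}^{2^{-j}}\ \ge\ \left(\frac{\kappa}{m}\right)^{2^{-j}}e^{-s(\delta+\eta B_0)/2}.
\]
Letting $j\to\infty$ removes $\kappa$. Hence, for every $L\in\cE(C)$,
\[
P_s(L)\ge m\,e^{-s(\delta+\eta B_0)/2}\,Q_s(L)^{1+\eta B_1}.
\]
Now let $\eta\to0$.

(ii) For a fixed region $L$, we have $-(2/s)\log Q_s(L)\to I_Q(L)$ as $s\to\infty$. One direction is \eqref{eq:chernoff}. The other follows by integrating the density over a small ball in $L$ on which $q_Q$ is close to its infimum. The same limit holds for $P_s$ and $I_P$. The assumed inequality therefore gives $I_P(L)-I_Q(L)\le d$ for every $L\in\cE(C)$.

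(iii) For $x\in C$, the set $(C-x)\cap(x-C)$ is a nonempty bounded symmetric rectangle. Lemma \ref{lem:box} is strict for each such rectangle, and $\Prob(G\in C)>0$. Thus \eqref{eq:swap} is strict for $L=C$. By part (i) and \eqref{eq:square},
\[
P_s(C)^2>\E[P_{2s}(C\ominus V)]\ge\E[Q_{2s}(C\ominus V)]=Q_s(C)^2. \qedhere
\]
\end{proof}

\subsection{Power Functions}

\begin{lemma}[Distances and Information]\label{lem:dual}
For every symmetric region $C$, we have $\delta(C)\le\delta^*$.
\end{lemma}

\begin{proof}
For a positive semidefinite block-diagonal $\Lambda$, let $J_P(\Lambda)=\min_x\{q_P(x)+x^\top\Lambda x\}$, and define $J_Q$ likewise. Direct minimization gives
\[
J_P(\Lambda)=\mu^\top\Sigma^{-1}\mu-\mu^\top\Sigma^{-1}(\Sigma^{-1}+\Lambda)^{-1}\Sigma^{-1}\mu .
\]
This is continuous in $\Lambda$, and it equals $\mu^\top(\Sigma+\Lambda^{-1})^{-1}\mu$ when $\Lambda$ is invertible. Hence $J_P(\Lambda)-J_Q(\Lambda)\le\delta^*$ for all such $\Lambda$.

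Let $L\in\cE(C)$. Then $L$ is symmetric. Let $x^*$ minimize $q_P$ over its closure, and put $w=\Sigma^{-1}(\mu-x^*)$. Optimality gives $w^\top y\le w^\top x^*$ on the closure of $L$. Since $L$ is a product of symmetric sets, it follows block by block that
\[
|w_k^\top y_k|\le h_k:=w_k^\top x_k^*\qquad\text{for all }y\in L .
\]
Each $L_k$ is a neighborhood of the origin, so $h_k>0$ unless $w_k=0$. Let $\Lambda$ have blocks $w_kw_k^\top/h_k$, with a zero block when $w_k=0$.

Then $\Lambda x^*=w$, so $x^*$ minimizes $q_P(x)+x^\top\Lambda x$ over $\R^N$. Thus $J_P(\Lambda)=I_P(L)+\sum_kh_k$. On $L$ we have $y^\top\Lambda y\le\sum_kh_k$, so $J_Q(\Lambda)\le I_Q(L)+\sum_kh_k$. Subtracting gives $I_P(L)-I_Q(L)\le\delta^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
Apply Theorem \ref{thm:main}(i) and Lemma \ref{lem:dual} with $s=1$ and means $\theta\mu$ and $\theta\nu$. This multiplies $\delta^*$ by $\theta^2$ and gives \eqref{eq:power}.

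Suppose that \eqref{eq:power} holds with constants $\kappa$ and $d$. Fix $D\in\cD$, and let $\xi_1,\dots,\xi_K$ be independent standard exponential variables. The random symmetric region
\[
C=\{x: x_k^\top D_k^{-1}x_k<2\xi_k\text{ for all }k\}
\]
contains a given point $x$ with probability $e^{-x^\top D^{-1}x/2}$. Averaging the assumed inequality over $C$ and evaluating the Gaussian integrals gives
\[
\frac{e^{-\theta^2\mu^\top(\Sigma+D)^{-1}\mu/2}}{\det(\Sigma+D)^{1/2}}
\ \ge\ \kappa\,e^{-\theta^2d/2}\,
\frac{e^{-\theta^2\nu^\top(\Gamma+D)^{-1}\nu/2}}{\det(\Gamma+D)^{1/2}} .
\]
As $D$ is arbitrary, taking $\theta=0$ gives $\kappa\le m$, and letting $\theta\to\infty$ gives $d\ge\delta^*$.

Statement (a) is the inequality with $\kappa=1$ and $d=0$. It therefore holds exactly when $m=1$ and $\delta^*=0$, which is (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:means}]
Work in the scalar case with $\Gamma=\Sigma$. Apply \eqref{eq:expand} to $\Sigma+\mu\mu^\top$, and use $\det(M+\mu\mu^\top)=\det M\,(1+\mu^\top M^{-1}\mu)$ on both sides. This gives
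\[
\mu^\top(\Sigma+D)^{-1}\mu=\sum_S\pi_S\,\mu_S^\top\Sigma_S^{-1}\mu_S,\qquad
\pi_S=\frac{\det\Sigma_S\prod_{k\notin S}d_k}{\det(\Sigma+D)} .
\]
The weights are nonnegative, sum to one, and are the same for $\nu$. Hence
\[
\delta^*\le\max_S\,(\mu_S^\top\Sigma_S^{-1}\mu_S-\nu_S^\top\Sigma_S^{-1}\nu_S),
\]
and \eqref{eq:power} shows that the infimum is at least the stated minimum. For the reverse inequality, let $c_i\to0$ on $S$ and $c_i\to\infty$ off $S$. The ratio of probabilities tends to the ratio of the densities of $U_S+\mu_S$ and $U_S+\nu_S$ at zero. This is the term indexed by $S$.
\end{proof}

\subsection{Orthants}

\begin{proof}[Proof of Corollary \ref{cor:copositive}]
Work in the scalar case with $\mu=\nu=0$. Let $L_u=\{x:x<u\}$, so that $L_u\ominus v=L_{u-|v|}$. Duality for convex quadratic programs gives
\[
I_P(L_u)=\sup_{w\ge0}\{-2w^\top u-w^\top\Sigma w\},
\]
and likewise for $I_Q$ with $\Gamma$. If $\Sigma-\Gamma$ is copositive, then $I_P\le I_Q$ on all these orthants. Thus $\delta(L_u)\le0$, and Theorem \ref{thm:main}(i) gives the inequality with $\kappa=m$.

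Conversely, suppose that some $\kappa>0$ works. Since $P_s(L_u)=P_1(L_{\sqrt s\,u})$, and likewise for $Q_s$, Theorem \ref{thm:main}(ii) gives $I_P(L_u)\le I_Q(L_u)$ for all $u$. Given $w\ge0$, take $u=-\Gamma w$. Then
\[
2w^\top\Gamma w-w^\top\Sigma w\le I_P(L_u)\le I_Q(L_u)\le q_Q(u)=w^\top\Gamma w,
\]
so $w^\top(\Sigma-\Gamma)w\ge0$.
\end{proof}

\section{Group Sequential Trials}

\subsection{Joint Distribution of the Test Statistics}

\begin{proof}[Proof of Lemma \ref{lem:ancova}]
Least squares ignores the order of the records. Adding $\theta A/\sqrt n$ to the outcome adds $\theta/\sqrt n$ to $\hat\Delta_k$ and leaves the residuals unchanged, so it suffices to treat $\theta=0$. By the law of large numbers, the fitted coefficients and $\hat\sigma_k$ converge in probability to their population values.

The quantity $2\hat\Delta_k$ is the difference between arms in the mean of $Y-\hat\gamma_k^\top X^{(k)}$, where $\hat\gamma_k$ is the fitted covariate coefficient. The difference between arms in the mean of $X^{(k)}$ is $O_P(n^{-1/2})$, and $\E[\epsilon_k\mid A]=0$. Therefore
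\[
\sqrt{n_k}\,\hat\Delta_k=n_k^{-1/2}\sum_{i\le n_k}A_i\epsilon_{k,i}+o_P(1).
\]
The result follows from the multivariate central limit theorem and $A^2=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:schur}]
Let $W_k$ be $Z_{n,k}$ clipped to $[-M,M]$. Its orthogonal decomposition \citep{hoeffding,efron} is $W_k=\sum_{S\subseteq\{1,\dots,n\}}W_{k,S}$, where
\[
W_{k,S}=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}\,\E[W_k\mid O_i,\ i\in S'] .
\]
Components with different index sets are orthogonal, and $W_{k,S}=0$ unless $S\subseteq\{1,\dots,n_k\}$. Sharing each term equally among the members of $S$ gives
\[
\Cov(W_j,W_k)=\sum_{S\ne\emptyset}\E[W_{j,S}W_{k,S}]
=\sum_{i=1}^{\min(n_j,n_k)}\ \sum_{S\ni i}\frac{\E[W_{j,S}W_{k,S}]}{|S|}.
\]
For $i\le\min(n_j,n_k)$, exchanging $O_i$ and $O_1$ changes neither $W_j$, nor $W_k$, nor the law of the data. The inner sum therefore equals its value at $i=1$, and
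\[
\frac{\Cov(W_j,W_k)}{\min(n_j,n_k)/n}=n\sum_{S\ni1}\frac{\E[W_{j,S}W_{k,S}]}{|S|}.
\]
As a matrix in $(j,k)$, the right side is a sum of Gram matrices, so it is positive semidefinite.

Let $n\to\infty$, using weak convergence and boundedness, and then let $M\to\infty$. It follows that the matrix with entries $\Gamma_{jk}/\min(t_j,t_k)$ is positive semidefinite. Multiplying each entry by $\sqrt{t_jt_k}$ preserves this property and gives $R_{jk}=\Gamma_{jk}/T_{jk}$, which has unit diagonal.
\end{proof}

\subsection{Type I Error and Power}

We use two standard matrix facts. First, if $M$ and $R$ are positive semidefinite and $R$ has unit diagonal, then $\det(M\circ R)\ge\det M$ \citep{oppenheim}. Second, a positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse \citep[Chapter 6]{berman}.

Independence of Brownian increments gives, with $x_0=0$,
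\[
x^\top T^{-1}x=\sum_{k=1}^K\frac{(\sqrt{t_k}\,x_k-\sqrt{t_{k-1}}\,x_{k-1})^2}{t_k-t_{k-1}} .
\]
Thus $T^{-1}$ has nonpositive off-diagonal entries, and $(T^{-1}a)_k=\sqrt{t_k}(\beta_k-\beta_{k+1})$ with $\beta_{K+1}=0$. In particular,
\begin{equation}\label{eq:concave}
a\text{ is a concave profile}\iff T^{-1}a\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:trial}]
The hypotheses pass to the first $k$ stages, so it suffices to treat $k=K$. Put $y=\nu-b$, and let $a$ be whichever of $\mu-b$ and $b-\mu$ is a concave profile. Then $|y|\ge a\ge0$. Let $C=\{x:|x|<(u-l)/2\}$. By symmetry of $C$, the canonical probability of no crossing is the measure of $C$ under $N(a,T)$. The limiting probability of no crossing for $Z_n$ is its measure under $N(y,\Gamma)$. We verify Theorem \ref{thm:power}(b) for this pair.

By Lemma \ref{lem:schur}, $\Gamma+D=(T+D)\circ R$ for every nonnegative diagonal $D$. Oppenheim's inequality gives $\det(\Gamma+D)\ge\det(T+D)$. The case $D=0$ shows that $\Gamma$ is positive definite.

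For the second condition, let $D\in\cD$ and
\[
w=(T+D)^{-1}a=D^{-1}(D^{-1}+T^{-1})^{-1}T^{-1}a .
\]
The matrix $(D^{-1}+T^{-1})^{-1}$ is entrywise nonnegative, so $w\ge0$ by \eqref{eq:concave}. Let $v_k=w_k$ if $y_k\ge0$ and $v_k=-w_k$ otherwise. Since $|\Gamma_{jk}|\le T_{jk}$,
\begin{align*}
y^\top(\Gamma+D)^{-1}y&\ge2v^\top y-v^\top(\Gamma+D)v\\
&\ge2w^\top a-w^\top(T+D)w=a^\top(T+D)^{-1}a .
\end{align*}
Theorem \ref{thm:power} with $\theta=1$ now gives the inequality.

We have shown that $m=1$ and $\delta^*=0$, so $\delta(C)\le0$ by Lemma \ref{lem:dual}. If $|\Gamma_{ij}|\ne T_{ij}$, the principal minors indexed by $\{i,j\}$ differ. Theorem \ref{thm:main}(iii) then gives strictness.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:trial}]
For (i), apply Theorem \ref{thm:trial} with $\mu=\nu=0$. For (ii), apply it with $b=0$ and $\mu_k=\lambda\sqrt{t_k}$. The limiting fraction enrolled is $t_{\min(\tau,K)}$, which is nondecreasing in $\tau$.

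For (iii), use Lemma \ref{lem:ancova}. Each $\epsilon_k$ is an affine function of $(Y^0,X)$ in which $Y^0$ has coefficient one. Since $(Y^0,X)$ has nonsingular covariance, $|\Corr(\epsilon_j,\epsilon_k)|=1$ forces $\epsilon_j=\epsilon_k$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
By \eqref{eq:concave}, $w=T^{-1}a$ has both a positive and a negative entry. Let $S=\{k:w_k>0\}$. For $0<\rho<1$, take $Y^0=\sqrt{1-\rho^2}\,X+\rho\,\xi$, where $X$ and $\xi$ are standard normal and $X,\xi,A$ are independent. Adjust for $X$ at the stages in $S$ and at no others.

By Lemma \ref{lem:ancova}, the limiting correlation matrix $\Gamma(\rho)$ has entries $\rho T_{jk}$ when exactly one of $j,k$ lies in $S$, and $T_{jk}$ otherwise. Extending this formula to $\rho=1$, we have $\Gamma(1)=T$ and
\[
\frac{d}{d\rho}\,a^\top\Gamma(\rho)^{-1}a\,\Big|_{\rho=1}=-2\sum_{j\in S,\ k\notin S}w_jw_kT_{jk}>0 .
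\]
Fix $\rho<1$ close enough to $1$ that $a^\top\Gamma(\rho)^{-1}a<a^\top T^{-1}a$. For large $\lambda$, the density of $N(0,\Gamma(\rho))$ at $\lambda a$ then exceeds that of $N(0,T)$. By continuity, a small rectangle centered at $\lambda a$ has larger probability under the first law. Its endpoints are the required boundaries.
\end{proof}

\end{document}
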